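# Minimax Rates for Detecting Varying Coefficients in Marginal Hazard Regression when the Modifier Is Unmeasured

Claude

*Autonomous unpublished manuscript*

**Summary.** We study tests of constancy for the coefficient functions in the partially linear varying-coefficient hazard model for multivariate survival data. The baseline hazards and the dependence among failure types are unspecified. The coefficient functions need no smoothness, and the variable on which they depend may be unobserved and associated with the other covariates. We assume bounded parameters, bounded time-independent covariates, a nondegenerate design and recorded censoring times. For sufficiently large bounds on the model, we find the minimax detection rate for every distribution of the exposure vector $Z$ under which some negative moment of $|Z|$ is infinite. The rate is $n^{-1/4}$ if and only if $E|Z|^{-2}=\infty$. When $Z\in\mathbb R^p$ has a density bounded away from zero and infinity near the origin, it is $n^{-1/4}$ for $p\le2$, $n^{-5/32}$ for $p=3$, $n^{-1/8}(\log n)^{-1/4}$ for $p=4$, and $n^{-1/(p+4)}$ for $p\ge5$. A test with guaranteed finite-sample level attains these rates without using the modifier. When $E|Z|^{-2}=\infty$ and the modifier is observed, the same idea measures the error of any bounded estimate of the coefficient functions obtained from independent data.

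*Keywords:* Effect modification; Marginal hazard model; Minimax testing; Unobserved heterogeneity; Varying coefficients.

## 1. Introduction

Many studies follow each subject for several types of failure. The marginal hazard approach (Wei, Lin and Weissfeld 1989) models each failure time separately and leaves their association unspecified. An important question in such studies is whether the effect of an exposure is the same for everyone. Varying-coefficient models address it by letting the effect depend on a modifying variable. See Cai, Fan, Zhou and Zhou (2007), and Chen, Lin and Zhou (2012) for univariate data.

Suppose that there are $n$ independent subjects and $J$ failure types. Cai, Fan, Jiang and Zhou (2008) introduced the partially linear model

$$\lambda_{ij}(t)=\lambda_{0j}(t)\exp\{\beta^TW_{ij}+\alpha(V_{ij})^TZ_{ij}\}\tag{1.1}$$

for the marginal hazard of the failure time $T_{ij}$. Here $W_{ij}\in\mathbb R^q$ has constant effects, $Z_{ij}\in\mathbb R^p$ contains the exposures, and $V_{ij}$ is the modifier. In their analysis of the Framingham Heart Study, $Z$ was body mass index and $V$ represented birth cohort. They developed estimators for a scalar, observed $V$ and a twice differentiable $\alpha$. They left for further work the problem of testing whether $\alpha$ is constant or has a parametric form.

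Tests based on smoothing, such as those of Fan, Zhang and Zhang (2001), require the investigator to know the modifier and to have measured it. Their benchmark detection rate for smoothness $s$ and a $d$-dimensional modifier is $n^{-2s/(4s+d)}$ (Ingster and Suslina 2003), which deteriorates quickly with $d$. Yet an effect may be modified by thousands of genetic and environmental factors, most of them unrecorded. We therefore ask how much variation in $\alpha(V)$ can be detected when $\alpha$ is merely bounded and measurable and $V$ need not be observed.

Two lines of earlier work bear on this question. In regression with known error variance, lack of fit appears as excess dispersion and can be detected at the rate $n^{-1/4}$ without smoothness (Baraud 2002; Guerre and Lavergne 2002). Related tests for neglected heterogeneity or misspecification were given by Chesher (1984), Lancaster (1985), Lin and Wei (1991) and Commenges and Andersen (1995).

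On the other hand, an unknown baseline hazard can absorb heterogeneity. Elbers and Ridder (1982) obtained identification by taking the frailty to be independent of the covariates and to have a finite mean. Hougaard (1986) and Aalen and Hjort (2002) exhibited frailty models outside these conditions that reproduce a Cox model exactly. In (1.1), the heterogeneity may be associated with the covariates, and an unspecified dependence can absorb the correlation it induces. To our knowledge, the detection rate in this situation has not been determined.

We determine it under the boundedness, nondegeneracy and censoring conditions of Appendix I, with lower bounds valid when the constant defining the model is sufficiently large. The answer is an explicit functional of the distribution of $|Z|$ near zero, provided that some negative moment of $|Z|$ is infinite. The rate $n^{-1/4}$ survives exactly when $E|Z|^{-2}=\infty$. The slower rates are the joint price of the two unspecified parts of the marginal model. Under a slightly stronger design condition, $n^{-1/4}$ is restored either by knowing the baselines or by knowing that two failure types with common covariates are conditionally independent.

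Section 2 describes the test and Section 3 states its properties. Section 4 treats tuning and censoring. Examples and a discussion follow in Sections 5 and 6. The conditions are collected in Appendix I and the proofs in Appendix II.

## 2. A Weighted Calibration Test

Scale the study period to $[0,1]$, and write $X=(W^T,Z^T)^T$. We consider

$$H_0:\ \alpha(\cdot)=a(\cdot;\theta)\quad\text{for some }\theta\in\Theta,\tag{2.1}$$

and measure the departure of a distribution $P$ from $H_0$ by

$$D(P)^2=\inf_{\theta\in\Theta}J^{-1}\sum_{j=1}^JE|\alpha(V_{1j})-a(V_{1j};\theta)|^2.$$

The hypothesis of constancy is $a(v;\theta)=\theta$. In that case the test below does not involve $V$.

To motivate the method, suppose that the cumulative baseline hazard satisfies $\Lambda_0(t_2)=2\Lambda_0(t_1)$. A subject who survives past $t_1$ with probability $\pi^*$ survives past $t_2$ with probability $\pi^{*2}$. For any prediction $\pi$ based on the covariates,

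$$E\{1(T>t_2)-2\pi1(T>t_1)+\pi^2\}=E(\pi^*-\pi)^2.$$

Thus one failure time does the work of two binary replicates. When $\Lambda_0$ is unknown, a change in its shape can cancel the right-hand side. The same change must then apply to subjects with small $|Z|$, whose risks are little affected by $\alpha(V)$. We therefore check the fit both overall and among these subjects.

Fix an even integer $k$ and put $t_l=l/k$ for $l=0,\ldots,k$. Let $C_{ij}$ be the censoring time, $O_{ij}=1(C_{ij}\ge1)$ and $Y_{ijl}=1(T_{ij}>t_l)$. A candidate parameter is $\vartheta=(b,\theta,(\ell_{jl}))$, where

$$|b|\le M,\quad\theta\in\Theta,\quad\ell_{j0}=0,\quad(kM)^{-1}\le\ell_{jl}-\ell_{j,l-1}\le M/k,$$

and $M$ is the bound in Appendix I. It gives the fitted risks and survival probabilities

$$r_{ij}=\ell_{j1}\exp\{b^TW_{ij}+a(V_{ij};\theta)^TZ_{ij}\},\qquad\pi_{ijl}=\exp(-r_{ij}\ell_{jl}/\ell_{j1}).$$

We use three nonnegative weight functions of $Z$: the constant $w_0=1$, and functions $w_1,w_2$ specified in Section 4. Let $g_{ij}$ range over $r_{ij}^{-1},1,r_{ij},\ldots,r_{ij}^k$ and the coordinates of $W_{ij}$. For $l=1,\ldots,k$ define

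$$S_{jlwg}(\vartheta)=\frac{|\sum_ic_i(Y_{ijl}-\pi_{ijl})|}{(\sum_ic_i^2)^{1/2}},\qquad c_i=\frac{O_{ij}w(Z_{ij})g_{ij}}{\pi_{ijl}},$$

with $0/0=0$. There are $N_0=3Jk(q+k+2)$ such statistics. We reject $H_0$ when

$$\inf_\vartheta\max_{j,l,w,g}S_{jlwg}(\vartheta)>\{\tfrac12\log(2N_0/\gamma)\}^{1/2},\tag{2.2}$$

where $\gamma\in(0,1/2)$ is the significance level.

Weighted residual sums are familiar checks of the marginal Cox model (Spiekerman and Lin 1996). The point here is that a fixed number of them controls the distance $D(P)$ over all bounded measurable coefficient functions.

## 3. Asymptotic Properties

Let $Q$ be the distribution of $X$, and let $\mathcal P(Q,M)$ be the class defined by Conditions (i)–(iv) in Appendix I. Define $k(Q)$ as the smallest positive even integer $k$ for which $E|Z|^{-k}=\infty$. Put $k(Q)=\infty$ if there is none. An atom of $Z$ at zero gives $k(Q)=2$.

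When $k=k(Q)$ is finite, set

$$F(z)=P(|Z|<z),\qquad G(z)=E\{|Z|^{-k}1(|Z|\ge z)\},$$

and, with $1/0=\infty$,

$$\psi_n(z)=\min\big[z,\ \{nF(z)\}^{-1/4},\ \{\sqrt n\,G(z)\}^{-1/k}\big],\qquad\rho_n=\sup_{z>0}\psi_n(z).\tag{3.1}$$

**Theorem 1.** *Under Conditions (i)–(iv) and $H_0$, test (2.2) rejects with probability at most $\gamma$, for every $n$ and any fixed weights.*

**Theorem 2.** *Suppose that $k=k(Q)<\infty$, and use the weights in Section 4. There is a constant $C$, not depending on $n$, such that test (2.2) has power at least $1-\gamma$ at every $P\in\mathcal P(Q,M)$ with $D(P)\ge C\rho_n$.*

No test of constancy improves on this rate, even if it observes the modifier.

**Theorem 3.** *Consider the hypothesis of constancy, with $V\in[0,1]^d$ observed. Fix any $(\beta_0,a_0)$.*

*(a) If $k(Q)<\infty$, there are $M_0,c>0$ such that the following holds for $M\ge M_0$ and all large $n$. Every test that has level $\gamma$ on $\{P\in\mathcal P(Q,M):\beta=\beta_0,\ \alpha\equiv a_0\}$ has power at most $1/2$ at some $P\in\mathcal P(Q,M)$ with $D(P)\ge c\rho_n$.*

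*(b) If $k(Q)=\infty$, the same holds with $n^{-\epsilon}$ in place of $\rho_n$, for any $\epsilon>0$. The constants then depend on $\epsilon$.*

*Both statements remain true when all failure types share the same covariates and censoring time.*

**Corollary 1.** *If $k(Q)<\infty$ and $M$ is sufficiently large, the minimax rate for testing constancy over $\mathcal P(Q,M)$ is $\rho_n$. The rate $n^{-1/4}$ is attainable for every $M$ if and only if $E|Z|^{-2}=\infty$. If $F(z)\asymp z^\kappa$ as $z\downarrow0$, then*

$$\rho_n\asymp\begin{cases}n^{-1/4},&0\le\kappa\le2,\\ n^{-(8-\kappa)/32},&2<\kappa<4,\\ n^{-1/8}(\log n)^{-1/4},&\kappa=4,\\ n^{-1/(4+\kappa)},&\kappa>4.\end{cases}\tag{3.2}$$

**Remark 1.** The exponent in (3.2) drops discontinuously from $1/4$ to $3/16$ at $\kappa=2$. To hide in the baseline, heterogeneity of size $\sigma$ must be present at nearly every exposure level. This requires coefficient deviations of size $\sigma/|Z|$, whose mean square is of order $\sigma^2$ only if $E|Z|^{-2}<\infty$.

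If the concealment stops at $|Z|=z$, three constraints arise, and they are the three terms of (3.1). The coefficients must remain bounded. The subjects with $|Z|<z$ must be too few to reveal the baseline. The $k$th moment of the deviations must remain undetectable.

When $E|Z|^{-2}=\infty$, ignoring the modifier is rate optimal even under a smoothness assumption, provided that the dimension is high enough.

**Theorem 4.** *Let $V$ be observed, uniform on $[0,1]^d$ and independent of $X$. Restrict $\alpha-a_0$ to a fixed Hölder ball of order $0<s\le d/4$. For any $Q$ as in Appendix I, the conclusion of Theorem 3(a) holds with $n^{-1/4}$ in place of $\rho_n$, even when $\beta$ and the baselines are known.*

The next result identifies the source of the slower rates.

**Theorem 5.** *Assume Conditions (i)–(iv) and $\operatorname{cov}(X_j\mid V_j)\succeq M^{-1}I$. Suppose that either*

*(a) the baseline hazards are known, or*

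*(b) $J\ge2$, the failure types share $(X,V,C)$, and $T_1,T_2,C$ are mutually independent given $(X,V)$.*

*Then, whatever the value of $k(Q)$, some level $\gamma$ test of constancy that does not use $V$ has power at least $1-\gamma$ whenever $D(P)\ge Cn^{-1/4}$.*

**Remark 2.** The distributions used for Theorem 3 satisfy the extra covariance condition when $\operatorname{cov}(X)$ is nonsingular and $M$ is large. Consequently, with shared covariates and $E|Z|^{-2}<\infty$, leaving the dependence unspecified changes the rate of detection.

Finally, we consider the accuracy of a fitted coefficient function. Write $\|f\|_j^2=E|f(V_{1j})|^2$.

**Theorem 6.** *Suppose that $E|Z|^{-2}=\infty$ and $V$ is observed. Let $\hat\alpha$ satisfy $|\hat\alpha|\le M$ and be fixed or computed from an independent sample. There is a constant $C$ such that, for each $j$ and every $P\in\mathcal P(Q,M)$, the statistic $H_j$ in (4.1) satisfies*

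$$C^{-1}\|\hat\alpha-\alpha\|_j^2-Cn^{-1/2}\le H_j\le C\|\hat\alpha-\alpha\|_j^2+Cn^{-1/2}\tag{3.3}$$

*with probability at least $1-\gamma$. If $E|Z|^{-2}<\infty$ and $M$ is sufficiently large, no sequence of statistics has this property.*

**Remark 3.** Under the conditions for (3.3), the ball about $\hat\alpha$ with squared radius $C\{\max(H_j,0)+Cn^{-1/2}\}$ is a confidence set valid over all of $\mathcal P(Q,M)$. With probability at least $1-\gamma$, its radius is of order $\|\hat\alpha-\alpha\|_j+n^{-1/4}$. This is the behaviour known for Gaussian models with known variance (Li 1989; Robins and van der Vaart 2006), obtained here with an unknown baseline hazard.

## 4. Implementation of the Proposed Methods

Take $k=k(Q)$ and choose the weights as follows.

1. Put $w_1(Z)=\max(|Z|,z_1)^{-k}$. Here $z_1$ is fixed and small enough that $Ew_1$ exceeds a constant depending only on $M,k,q$. This is possible because $E|Z|^{-k}=\infty$.
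2. Put $\sigma=2\rho_n$. If $n\sigma^4F(\sigma)>1$, let $w_2(Z)=1(|Z|<\sigma)$.
3. Otherwise let $w_2(Z)=\max(|Z|,z_2)^{-k}$, where $z_2=\sup\{z:n\sigma^4F(z)\le1\}$.

These choices use $Q$ and $M$. The level is preserved if the weights for each failure type are chosen from its observed covariates, but we prove optimality only for the choices above.

For Theorem 6, take $k=2$, fix $j$ and put

$$r_i=\ell\exp\{b^TW_{ij}+\hat\alpha(V_{ij})^TZ_{ij}\},\quad\varepsilon_{i1}=Y_{ij1}e^{r_i}-1,\quad\varepsilon_{i2}(y)=Y_{ij2}e^{r_iy}-1.$$

First minimize $|\sum_iO_{ij}w_1(Z_{ij})(1,W_{ij}^T)^T\varepsilon_{i1}|$ over $|b|\le M$ and $\ell\in[(2M)^{-1},M/2]$. Holding these values fixed, let $\hat y$ minimize $|\sum_iO_{ij}w_1(Z_{ij})\{\varepsilon_{i2}(y)-y\varepsilon_{i1}\}|$ over $[1+M^{-2},1+M^2]$. Then set

$$H_j=n^{-1}\sum_iO_{ij}\{\varepsilon_{i2}(\hat y)-\hat y\varepsilon_{i1}\}.\tag{4.1}$$

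Condition (iv) requires the end of follow-up to be recorded even after a failure. This holds under administrative censoring and when follow-up continues after a nonfatal event.

Alternatively, suppose that $C$ is unrecorded after failure but independent of $(T,X,V)$. Set $O=1$ and replace $Y_l$ by $1\{\min(T,C)\ge t_l\}/\hat K_l$, where $\hat K_l$ is the Kaplan–Meier estimator of $K_l=P(C\ge t_l)$. With the true $K_l$, this variable is bounded and has the same conditional mean as $Y_l$. Estimating $K_l$ changes each statistic by at most $\sqrt n|\hat K_l^{-1}-K_l^{-1}|$, which is uniformly $O_P(1)$ (Bitouzé, Laurent and Massart 1999). Theorems 1 and 2 therefore hold for large $n$ with a larger constant as the critical value.

Some such restriction is necessary. Take $J=1$, no $W$, $\lambda_0=1$ and $Z\in\{0,1\}$ independent of an unobserved $V$. Let $e^{\alpha(V)}$ equal $1/2$ or $3/2$ with equal probabilities, and let the censoring hazard be $2-e^{\alpha(V)Z}$. Then $(Z,\min(T,C),1(T\le C))$ has the same distribution as under $\alpha\equiv0$ with censoring hazard one.

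## 5. Examples

The following statements concern $\mathcal P(Q,M)$ with $M$ sufficiently large.

*An unexposed group.* If $P(Z=0)>0$, as for treatment indicators or doses with a control group, the rate is $n^{-1/4}$ for any fixed number of exposures. Exposure need not be randomized.

*Continuous exposures.* If $Z$ has a density bounded away from zero and infinity near the origin, then $\kappa=p$ in (3.2). One or two exposures give $n^{-1/4}$, whereas three give $n^{-5/32}$. For $p\le2$ and twice differentiable coefficients, Theorem 4 shows that measuring a modifier of dimension eight or more does not improve the minimax rate.

*Exposures bounded away from zero.* Uncentred body mass index has $k(Q)=\infty$, as does any $Z$ containing an intercept. No polynomial rate is then attainable for every $M$. Centring the exposure changes model (1.1), because it asserts that $V$ acts only through $W$ at the chosen reference level.

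## 6. Discussion

Under Conditions (i)–(iv), effect modification in (1.1) can be detected without identifying the modifier whenever enough subjects lie near the exposure level at which it vanishes. Formula (3.1) gives the exact order of the smallest detectable variation.

The conclusions rely on proportional hazards and on the log-linear form in (1.1). A rejection may also reflect a failure of either assumption. The constants have not been optimized, and we have not studied numerical performance. Time-dependent covariates, and tests for one coefficient while the others vary freely, are not covered.

## Appendix I: Notations and Conditions

We write $|\cdot|$ for the Euclidean norm. Throughout, $Q$ has bounded support, $E(ZZ^T)$ is nonsingular, and $\operatorname{cov}(W\mid Z)$ is bounded below by a positive multiple of the identity. The vector $W$ may be absent.

The set $\Theta$ is a compact subset of a Euclidean space, with $|a(v;\theta)|\le M$ and $|a(v;\theta)-a(v;\theta')|\le M|\theta-\theta'|$. For the hypothesis of constancy, $\Theta=\{\theta:|\theta|\le M\}$.

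Subjects are independent and identically distributed. The class $\mathcal P(Q,M)$, with $M>1$, consists of the distributions satisfying the following for each $j$.

(i) The covariates are time-independent, and (1.1) is the hazard of $T_j$ on $[0,1]$ given $(X_j,V_j)$. The modifier takes values in an arbitrary measurable space, $\alpha$ is measurable, $|\alpha|\le M$, $|\beta|\le M$ and $M^{-1}\le\lambda_{0j}\le M$.

(ii) $X_j$ has distribution $Q$, with $|X_j|\le M$ and $\operatorname{cov}(W_j\mid Z_j)\succeq M^{-1}I$.

(iii) $E(Z_jZ_j^T\mid V_j)\succeq M^{-1}I$.

(iv) $C_j$ is recorded for every subject, is independent of $T_j$ given $(X_j,V_j)$, and satisfies $P(C_j\ge1\mid X_j,V_j)\ge M^{-1}$.

Condition (iii) is the usual condition for identifying varying coefficients. Nothing is assumed about the dependence among failure types. The letters $c,C$ denote positive constants that do not depend on $n$, $P$ or the candidate parameter.

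## Appendix II: Proofs of Theorems

For the upper bounds, fix a failure type and drop its index. For a candidate with coefficient function $a$, put

$$R=\Lambda_0(t_1)e^{\beta^TW+\alpha(V)^TZ},\qquad u=r-R,\qquad\delta=a(V)-\alpha(V),$$

$$x_l=\Lambda_0(t_l)/\Lambda_0(t_1),\qquad y_l=\ell_l/\ell_1,\qquad\Delta_l=y_l-x_l.$$

Then $r,R\in[c,C]$ and $\Delta_0=\Delta_1=0$. Both sequences $x_l$ and $y_l$ are bounded and have increments at least $M^{-2}$. The residual $Y_l/\pi_l-1$ has conditional mean

$$\mu_l=e^{ry_l-Rx_l}-1=e^{ux_l+r\Delta_l}-1.\tag{A.1}$$

For a bounded weight $w=w(Z)\ge0$ with $Ew>0$, write $E_wf=E(Owf)/E(Ow)$ and $\|f\|_{m,w}=(E_w|f|^m)^{1/m}$. By Condition (iv), $E_wf$ is within a factor $M$ of $E(wf)/Ew$ for every nonnegative function $f$ of $(X,V)$.

The first lemma shows that a calibrated fit cannot have a much larger error overall than it has in the weighted group. Its third step cancels low-order effects of the error by divided differences, in the spirit of higher-order orthogonal moments (see Bonhomme, Jochmans and Weidner 2026).

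**Lemma 1.** *Assume Conditions (i)–(iv). Suppose that $|E_v(g\mu_l)|\le\eta$ for $v\in\{1,w\}$ and all $g,l$ in Section 2. Then, for $m\in\{2,k\}$,*

$$E|\delta|^m\le C_0\Big\{\frac{E(w|Z|^m|\delta|^m)}{Ew}+\eta\Big\},$$

*where $C_0$ depends only on $M,k,q$.*

*Proof.* Since $\delta$ is bounded, we may assume $\eta\le1$.

*Step 1: the linear part.* Write $\log(r/R)=L+\delta^TZ$, where $L=\omega^T(1,W^T)^T$ and $\omega$ is nonrandom. By the mean value theorem, $u$ and $\mu_1=e^u-1$ are each equal to $L+\delta^TZ$ times a factor in $[c,C]$. Condition (ii) gives $E(L^2\mid Z)\ge c|\omega|^2$. Hence

$$c|\omega|^2-C|\omega|\,\|\delta^TZ\|_{2,w}\le E_w(L\mu_1)\le C|\omega|\eta.$$

It follows that

$$|\omega|\le C(\|\delta^TZ\|_{2,w}+\eta),\qquad\|u\|_{m,w}\le C(\|\delta^TZ\|_{m,w}+\eta).\tag{A.2}$$

*Step 2: second moments.* For $l\ge2$,

$$\mu_l-y_l\mu_1=e^{ry_l}(e^{-Rx_l}-e^{-Ry_l})+\{e^{uy_l}-1-y_l(e^u-1)\}.$$

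The first term is $\Delta_l$ times a factor in $[c,C]$. The second is $u^2$ times such a factor, by Taylor expansion of $x\mapsto x^{y_l}$ at one and $y_l\ge1+M^{-2}$. Thus, for either weight,

$$E_v(\mu_l-y_l\mu_1)=K_1\Delta_l+K_2\|u\|_{2,v}^2,\qquad K_1,K_2\in[c,C],\tag{A.3}$$

where $K_1,K_2$ depend on $v$ and $l$. Taking first $v=w$ and then $v=1$ gives

$$\max_l|\Delta_l|+\|u\|_{2,1}^2\le C(\|u\|_{2,w}^2+\eta).\tag{A.4}$$

*Step 3: $k$th moments.* Define

$$A_v(x)=E_v(e^{ux}/r),\qquad h_v(x)=E_v(e^{-rx}/r),\qquad\eta'=\eta+\|u\|_{k,w}^k.$$

By (A.1), $A_v(x_l)-h_v(\Delta_l)=E_v(\mu_le^{-r\Delta_l}/r)$. Expand the last exponential through degree $k/2-1$. Each resulting term is $O(\eta)$ by hypothesis. The remainder is $O(|\Delta_l|^{k/2})$, which is $O(\eta')$ by (A.4). Therefore

$$A_v(x_l)=h_v(\Delta_l)+O(\eta'),\qquad l=0,\ldots,k.$$

Each $h_v$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Since $r\in[c,C]$, on any fixed compact interval its first $k$ derivatives are bounded and $-h_v'$ is bounded away from zero. Preimages of a fixed compact subset of $(0,\infty)$ are also bounded. All these bounds are uniform in $v$.

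Consequently $\Phi=h_1\circ h_w^{-1}$ has uniformly bounded derivatives through order $k$ on an interval containing $A_w([0,x_k])$ and all the $h_w(\Delta_l)$. In particular,

$$A_1(x_l)-\Phi\{A_w(x_l)\}=O(\eta'),\qquad l=0,\ldots,k.$$

The nodes are separated, so the $k$th divided difference of $A_1-\Phi\circ A_w$ is $O(\eta')$. By the mean value theorem for divided differences, some $x\in[0,x_k]$ satisfies

$$A_1^{(k)}(x)=(\Phi\circ A_w)^{(k)}(x)+O(\eta').$$

Because $k$ is even, the left-hand side is at least $c\|u\|_{k,1}^k$. By the chain rule, $(\Phi\circ A_w)^{(k)}$ is a bounded combination of products $\prod_iA_w^{(m_i)}$ with $m_i\ge1$ and $\sum_im_i=k$. Also $|A_w^{(m_i)}|\le C\|u\|_{k,w}^{m_i}$. We conclude that

$$\|u\|_{k,1}^k\le C(\|u\|_{k,w}^k+\eta).\tag{A.5}$$

*Step 4: conclusion.* Condition (iii) and Jensen's inequality give $E(|\delta^TZ|^m\mid V)\ge c|\delta|^m$. Hence $E|\delta|^m\le C(\|u\|_{m,1}^m+|\omega|^m)$. Now apply (A.4) or (A.5), followed by (A.2). ∎

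The second lemma supplies the lower bounds. It uses a Gaussian version of the construction of Aalen and Hjort (2002), together with moment matching (Lepski, Nemirovski and Spokoiny 1999). Its last step makes an observed covariate uninformative by randomization, as in Robins and Ritov (1997) and Barber (2020).

**Lemma 2.** *Let $k=2$, or let $k\ge4$ be even with $E|Z|^{2-k}<\infty$. Define $G$ and $\psi_n$ with this $k$. Fix $\beta_0,a_0$, and $z_0>0$ with $P(|Z|\ge z_0)>0$. There are $M_0,c,n_0$ with the following property. For $M\ge M_0$, $n\ge n_0$ and $0<z\le z_0$, there exist*

- *a distribution $P_0\in\mathcal P(Q,M)$ with $\beta=\beta_0$ and $\alpha\equiv a_0$, and*
- *a prior on distributions $P\in\mathcal P(Q,M)$ at distance $D(P)\ge c\psi_n(z)$ from constancy,*

*such that the mixture of the $P^n$ is within total variation distance $1/2-\gamma$ of $P_0^n$. The modifier is observed, and the failure types share $(X,V,C)$.*

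*Proof.* Constants in this proof do not depend on $M$ or $z$. Take $C_j=1$, and put $r(x)=\exp\{(\beta_0^T,a_0^T)x\}$ and $\sigma=c_1\psi_n(z)$, where $c_1$ will be small. Since $G(z)\ge G(z_0)>0$, we have $\sigma\to0$ uniformly in $z$.

*Step 1: a null distribution that mimics heterogeneity.* For a constant hazard $R$, the density of $\min(T,1)$ is $f(t\mid R)=R^{1(t<1)}e^{-Rt}$, with respect to Lebesgue measure plus a unit mass at one. Extend this formula to real $R$. If $U_0\sim N(0,\sigma^2/r)$, then

$$Ee^{-r(1+U_0)t}=\exp\{-r(t-\sigma^2t^2/2)\}.$$

Thus $f_0(t\mid x)=Ef\{t\mid r(x)(1+U_0)\}$ is exactly the density under a Cox model with coefficients $(\beta_0,a_0)$ and baseline $1-\sigma^2t$.

Let $\phi_m(x)$ be the $m$th moment of $N\{0,1/r(x)\}$. There are constants $A\ge1$ and $\epsilon_0>0$ such that every vector within $\epsilon_0$ of $(\phi_1(x),\ldots,\phi_{k-1}(x))$ is the moment vector of a uniformly bounded density on $[-A,A]$.

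To see this, restrict the normal density to $[-A,A]$. Add on $[-1,1]$ the polynomial of degree at most $k-1$ that corrects the moments of orders $0,\ldots,k-1$. The polynomial depends linearly on the required corrections. For large $A$ and small $\epsilon_0$, it is smaller in absolute value than the normal density on $[-1,1]$, uniformly in $x$. The construction is measurable in $x$.

*Step 2: the alternative.* Introduce a latent modifier $V^\circ=(X^\circ,\xi)$, with $|\xi|\le2A$. Use baseline one, $\beta=\beta_0$ and coefficient $a_0+\delta$, where

$$\delta(V^\circ)=\sigma\xi\,\frac{Z^\circ}{|Z^\circ|^2}\,1(|Z^\circ|\ge z).$$

If $c_1\le1/(2A)$, then $|\delta|\le1$. The distribution of $(X,V^\circ)$ has two components.

- With probability $\nu$, draw $X$ and $X^\circ$ from $Q$, and $\xi$ uniformly on $[-2A,2A]$, all independently.
- With probability $1-\nu$, draw $X=X^\circ$ from $Q$ and set $\xi=\sigma^{-1}\log(1+\sigma\zeta)$, with the conditional distribution of $\zeta$ chosen below.

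In both components $X$ has distribution $Q$. Put $U=e^{\delta^TZ}-1$, so that the hazard is $r(X)(1+U)$.

Let $E'$ denote expectation in the first component given $X=x$. There $\delta^TZ$ is bounded and symmetric. The moment assumption gives $E'|U|^m\le C\sigma^m$ for $m\le k-2$. Since $k-1$ is odd and $U^{k-1}=(\delta^TZ)^{k-1}+O(|\delta^TZ|^k)$,

$$|E'U^{k-1}|+E'|U|^k\le C\sigma^kG(z).\tag{A.6}$$

Put $b_m(x)=\sigma^{-m}E'U^m$ for $1\le m\le k-2$, and $b_{k-1}=0$. These functions are uniformly bounded and do not involve $\zeta$. For a small fixed $\nu$, Step 1 provides a bounded conditional density for $\zeta$ on $[-A,A]$ with

$$E(\zeta^m\mid X=x)=\frac{\phi_m(x)-\nu b_m(x)}{1-\nu},\qquad m=1,\ldots,k-1.\tag{A.7}$$

For $\sigma A\le1/2$, the corresponding $\xi$ has a uniformly bounded density on $[-2A,2A]$.

The conditional probability of the first component given $V^\circ$ is therefore at least a positive constant $c_2$. The distribution of $X$ given $V^\circ$ then dominates $c_2Q$, which verifies Condition (iii) for large $M$. It also gives $\operatorname{cov}(X\mid V^\circ)\succeq c_2\operatorname{cov}(X)$, as used in Remark 2. Since $\delta$ has mean zero in the first component,

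$$D(P)^2\ge\nu\sigma^2(4A^2/3)E\{|Z|^{-2}1(|Z|\ge z_0)\}\ge c\sigma^2.$$

*Step 3: closeness of the margins.* Let $f_1(t\mid x)$ be the alternative density after integrating out $V^\circ$. Taylor expansion gives

$$f\{t\mid r(1+U)\}=\sum_{m<k}c_m(t,r)U^m+O(|U|^ke^{C|U|}),$$

with bounded coefficients, and the same expansion applies to $U_0$.

If $|Z|\ge z$, then $U=\sigma\zeta$ in the second component. By (A.6) and (A.7), the moments of $U$ and $U_0$ agree through order $k-2$. The difference at order $k-1$ and both expected remainders are $O\{\sigma^kG(z)\}$.

If $|Z|<z$, then $U=0$ in the second component. An expansion with a quadratic remainder, using symmetry in the first component, bounds the difference of densities by $C\{\sigma^2+E'(\delta^TZ)^2\}$. The last expectation is $O(\sigma^2)$ when $k\ge4$ and $O\{\sigma^2G(z)\}$ when $k=2$. In all cases,

$$\sup_t|f_1(t\mid X)-f_0(t\mid X)|\le C\{\sigma^21(|Z|<z)+\sigma^kG(z)\}.\tag{A.8}$$

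*Step 4: the joint distributions.* Under the alternative, let the $J$ failure times be independent given $(X,V^\circ)$. Their censored joint density $\bar f_1$ given $X$ is bounded away from zero. Define the null density given $X$ by

$$\bar f_0=\bar f_1+\sum_{j=1}^J(f_0-f_1)(t_j)\prod_{j'\ne j}f_0(t_{j'}).$$

All its margins equal $f_0$. The bound (A.8) tends to zero uniformly, so $\bar f_0$ is bounded away from zero for large $n$. The chi-squared divergence between the two distributions of $X$ and the censored times satisfies

$$n\chi^2\le C\{nF(z)\sigma^4+n\sigma^{2k}G(z)^2\}\le Cc_1^4.$$

The total variation distance between their $n$-fold products is at most $(e^{n\chi^2}-1)^{1/2}$. For small $c_1$, this is at most $(1/2-\gamma)/2$.

*Step 5: an observed modifier.* Choose a measurable map $\Gamma$ carrying the uniform distribution on $[0,1]$ to that of $V^\circ$. For $s\in[0,1]^N$, let $V$ be uniform on $[0,1]$ and set

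$$V^\circ=\Gamma\{(NV+s_{\lceil NV\rceil})\bmod1\}.$$

Generate the other variables from their conditional distribution given $V^\circ$. Each $s$ defines a member of $\mathcal P(Q,M)$ with the same value of $D(P)$. Under $P_0$, take $V$ uniform and independent of everything else. For $d>1$, append independent uniform coordinates.

Give $s$ the uniform prior. Whenever $V_1,\ldots,V_n$ fall in different cells of length $1/N$, the $V_i^\circ$ are conditionally independent with a distribution that does not depend on the $V_i$. Observing the modifier therefore adds at most $n^2/N$ to the total variation distance. Take $N$ sufficiently large. ∎

**Proof of Theorem 1.** The true parameter is a candidate. Given the covariates and censoring times of type $j$, the $Y_{ijl}$ are independent over $i$ with means $\pi_{ijl}$. Hoeffding's inequality gives $P(S_{jlwg}>x)\le2e^{-2x^2}$ at this candidate. A union bound completes the proof. ∎

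**Proof of Theorem 2.** We use the following maximal inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35). If $\vartheta$ ranges over a fixed bounded subset of a Euclidean space, $|f_\vartheta|\le Cw$ and $|f_\vartheta-f_{\vartheta'}|\le Cw|\vartheta-\vartheta'|$, then the sample mean $\mathbb P_nf_\vartheta$ satisfies

$$E\sup_\vartheta|\mathbb P_nf_\vartheta-Ef_\vartheta|\le C'(Ew^2/n)^{1/2}.\tag{A.9}$$

Apply this to $f_\vartheta=Owg(Y_l/\pi_l-1)$. Apply Markov's inequality to these suprema and to $\mathbb P_nw^2$. On an event of probability at least $1-\gamma$, acceptance in (2.2) then implies that one candidate satisfies

$$|E_w(g\mu_l)|\le\eta_w:=C\frac{(Ew^2/n)^{1/2}}{Ew}$$

for all types, weights, $g$ and $l$. Note that $\eta_{w_0}\le\eta_w$. It suffices to show that this candidate has $E|\delta|^2\le C\rho_n^2$ for each type.

Choose $z_1$ so that $Ew_1\ge2C_0$. Since $w_1|Z|^k\le1$, Lemma 1 with $m=k$ gives

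$$E|\delta|^k\le Cn^{-1/2}.\tag{A.10}$$

Recall that $\sigma=2\rho_n$. If $n\sigma^4F(\sigma)>1$, Lemma 1 with $m=2$ and $w=w_2$ gives

$$E|\delta|^2\le C[\sigma^2+\{nF(\sigma)\}^{-1/2}]\le C\sigma^2.$$

Otherwise $z_2\ge\sigma$. As $F$ is left-continuous, the first two terms of $\psi_n(z)$ are at least $\sigma$ for every finite $z\in[\sigma,z_2]$. Since $\psi_n(z)<\sigma$, we must have $\sqrt n\,\sigma^kG(z)>1$ there. In particular $z_2\le M$, and

$$Ew_2\ge G(z_2)>n^{-1/2}\sigma^{-k},\qquad P(|Z|\le z_2)\ge(n\sigma^4)^{-1}.$$

Also $Ew_2^2\le z_2^{-k}Ew_2$ and $Ew_2\ge z_2^{-k}P(|Z|\le z_2)$, so $\eta_{w_2}\le C\sigma^2$. By Jensen's inequality and (A.10),

$$\frac{E(w_2|Z|^2|\delta|^2)}{Ew_2}\le\Big(\frac{E|\delta|^k}{Ew_2}\Big)^{2/k}\le C\sigma^2.$$

Lemma 1 with $m=2$ again gives $E|\delta|^2\le C\sigma^2$. ∎

**Proof of Theorem 3.** By Lemma 2, a level $\gamma$ test has average power at most $1/2$ under the prior. It remains to choose $k$ and $z$.

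For (a), take $k=k(Q)$. Then $F(z_0)>0$, and for $z>z_0$ we have $\psi_n(z)\le Cn^{-1/4}\le C'\psi_n(z_0)$. Hence some $z\le z_0$ has $\psi_n(z)\ge c\rho_n$.

For (b), take an even $k\ge1/(2\epsilon)$ and $z=n^{-1/(2k)}$. Then $G(z)\le C$ and $F(z)\le z^{2k}E|Z|^{-2k}\le C/n$. Thus $\psi_n(z)\ge cn^{-\epsilon}$. ∎

**Proof of Corollary 1.** The first assertion follows from Theorems 1–3. If $k(Q)=2$, then $F+G$ is bounded away from zero, and a fixed $z$ gives $\psi_n(z)\ge cn^{-1/4}$. Hence $\rho_n\asymp n^{-1/4}$. This includes $0\le\kappa\le2$.

If $E|Z|^{-2}<\infty$, apply Lemma 2 with $k=4$ and fixed $z$. Then $n^{1/4}\psi_n(z)\to F(z)^{-1/4}$, which becomes arbitrarily large as $z\downarrow0$. The rate $n^{-1/4}$ is therefore unattainable for large $M$.

For the remaining cases, the first and third terms of $\psi_n$ are nondecreasing and the second is nonincreasing. It suffices to find a $z$ at which the second is comparable to the minimum of the other two.

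- If $2<\kappa<4$, then $k=4$ and $G(z)\asymp z^{\kappa-4}$. Take $z=n^{-1/8}$.
- If $\kappa=4$, then $k=4$ and $G(z)\asymp\log(1/z)$. Take $z=n^{-1/8}(\log n)^{1/4}$.
- If $\kappa>4$, then $k=2\lceil\kappa/2\rceil$ and $G(z)\le Cz^{\kappa-k}\log(1/z)$. Take $z=n^{-1/(4+\kappa)}$, for which $\sqrt n\,z^kG(z)\to0$.

Substitution gives (3.2). ∎

**Proof of Theorem 4.** We use Ingster's random-sign construction. Take baseline one, $C_j=1$ and independent failure types with independent covariates, giving $N=nJ$ independent observations. Partition $[0,1]^d$ into $m^d$ cubes, with $m=\lceil N^{1/d}\rceil$.

On each cube, add to the first coordinate of $a_0$ a rescaled copy of a fixed smooth bump, multiplied by $\sigma\xi_h$. The bump is supported in the interior of the cube and antisymmetric about its centre. The $\xi_h$ are independent random signs and $\sigma=c_1n^{-1/4}$. The perturbation has Hölder norm at most $C\sigma m^s\le Cc_1$, and $D(P)\ge c\sigma$.

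Let $L_\xi$ be the likelihood ratio for one observation relative to the unperturbed distribution. By antisymmetry, the contribution of cube $h$ to $E_0(L_\xi L_{\xi'})$ depends only on $\xi_h\xi'_h$. Thus

$$E_0(L_\xi L_{\xi'})=1+B_0+B_1m^{-d}\sum_h\xi_h\xi'_h.$$

The odd and even parts of $L_\xi-1$ in the sign are $O(\sigma)$ and $O(\sigma^2)$, so $|B_1|\le C\sigma^2$ and $0\le B_0\le C\sigma^4$. The chi-squared divergence of the mixture satisfies

$$1+\chi^2\le\exp\{NB_0+N^2B_1^2/(2m^d)\}\le\exp(Cc_1^4).$$

Choose $c_1$ small. ∎

**Proof of Theorem 5.** The covariance condition gives $\operatorname{var}\{\log(r/R)\mid V\}\ge|\delta|^2/M$. It therefore suffices to construct a test whose acceptance implies $Eu^2\le Cn^{-1/2}$, outside an event of probability $\gamma$.

For (a), use (2.2) with $k=2$, all weights equal to one and the $\ell_{jl}$ fixed at their true values. Then $\Delta_2=0$, and (A.3) with (A.9) gives the required bound.

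For (b), put $t=M^{-2}$, so that $\Lambda_{01}(t)\le\Lambda_{02}(1)$. A candidate consists of $b$, $\theta$, $\ell\in[M^{-3},M^{-1}]$ and $t'\in[0,1]$. Put

$$Y=1(T_1>t),\qquad Y'=1(T_2>t'),\qquad r=\ell e^{b^TW+\theta^TZ},\qquad\pi=e^{-r}.$$

Accept if some candidate makes the sample means of $O(Y-Y')$ and $O(Y-\pi)(Y'-\pi)$ both at most $\{2/(n\gamma)\}^{1/2}$ in absolute value. Under the null, take the true coefficients and $\ell=\Lambda_{01}(t)=\Lambda_{02}(t')$. Both expectations vanish, so Chebyshev's inequality gives level $\gamma$.

These function classes have polynomial bracketing numbers, uniformly in $P$. Outside an event of probability $\gamma$, acceptance therefore implies that both expectations are $O(n^{-1/2})$ at some candidate.

Let $\pi_1^*=e^{-R}$ and $\pi_2^*$ be the conditional means of $Y$ and $Y'$. Their difference is $\Lambda_{02}(t')-\Lambda_{01}(t)$ times a factor in $[c,C]$. The first expectation thus gives $|\pi_1^*-\pi_2^*|\le Cn^{-1/2}$ everywhere. By conditional independence, the second gives $E(\pi_1^*-\pi)^2\le Cn^{-1/2}$, and hence $Eu^2\le Cn^{-1/2}$. ∎

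**Proof of Theorem 6.** Condition on $\hat\alpha$, and put $\delta=\hat\alpha(V)-\alpha(V)$ and $B=\|\delta^TZ\|_{2,w_1}$. Then $B^2\le ME|\delta|^2/Ew_1$.

By (A.9), with probability at least $1-\gamma$, the sample means used in Section 4, divided by the corresponding $E(Ow)$, are uniformly within $\eta=Cn^{-1/2}$ of their expectations. Only the constant in $\eta$ depends on $z_1$. We may assume $\eta\le1$, since $H_j$ and $\delta$ are bounded.

At $(b,\ell)=(\beta,\Lambda_0(t_1))$ we have $|\mu_1|\le C|\delta^TZ|$. The first minimizer therefore satisfies $|E_{w_1}\{(1,W^T)^T\mu_1\}|\le C(B+\eta)$. Step 1 of Lemma 1 gives

$$|\omega|+\|u\|_{2,w_1}\le C(B+\eta).$$

Comparing $\hat y$ with the feasible value $x_2$ and using (A.3) gives $|\hat y-x_2|\le C(B^2+\eta)$. Applying (A.3) with weight one now yields

$$H_j/E(O)=K_2\|u\|_{2,1}^2+O(B^2+\eta),\qquad K_2\in[c,C].$$

By Condition (iii),

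$$cE|\delta|^2-C|\omega|^2\le\|u\|_{2,1}^2\le C(E|\delta|^2+|\omega|^2).$$

Choose $z_1$ small enough that the terms involving $B^2$ are absorbed by $cE|\delta|^2$. This proves (3.3).

For the converse, take $\hat\alpha\equiv0$. If (3.3) held, rejecting when $H_j>Cn^{-1/2}$ would have level $\gamma$ at $\alpha\equiv0$. With shared covariates, it would have power at least $1-\gamma>1/2$ whenever $D(P)\ge C'n^{-1/4}$. When $E|Z|^{-2}<\infty$, this contradicts Lemma 2 with $k=4$, as in the proof of Corollary 1. ∎
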